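# High relative accuracy of the conjugate gradient recurrences for eigenvalues and shifted systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conjugate gradient recurrences as a Lanczos method in floating-point arithmetic with unit roundoff $\varepsilon$, without reorthogonalization, underflow or overflow. Let $A=DHD$ be positive definite of order $n$, with $D$ diagonal. We prove that $k$ steps with ordinary matrix–vector products give the exact coefficients for a larger matrix whose eigenvalues lie within a relative distance $O(k^3n^{3/2}\varepsilon\kappa(H))$ of those of $A$, provided that this quantity is small. As for Jacobi's method, the scaling $D$ does not enter, however ill-conditioned it makes $A$. For arbitrary positive definite $A$ and almost exact products, we prove such a result with the growth factor of the residual norms in place of $\kappa(H)$, and we show that this factor is necessary. This answers a question of van den Eshof and Sleijpen. Under the same smallness conditions we derive bounds for eigenvalues, Ritz vectors and the solutions of all nonnegatively shifted systems, in which the rounding terms contain no factor $\kappa(A)$.

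## 1 Introduction

Let $A$ be a real symmetric positive definite matrix of order $n$, and let $b\ne0$. We consider two tasks: computing eigenvalues of $A$, including the very small ones, and solving

$$(A+\tau I)x^\tau=b \tag{1.1}$$

for many shifts $\tau\ge0$. One run of the conjugate gradient method (CG) [12] serves both purposes. Its coefficients $\alpha_j,\beta_j$ give the Lanczos tridiagonal matrix in factored form,

$$T_k=L_k^{T}\Delta_k^{-1}L_k,\qquad \Delta_k=\operatorname{diag}(\alpha_0,\dots,\alpha_{k-1}), \tag{1.2}$$

where $L_k$ is unit upper bidiagonal with superdiagonal $-\sqrt{\beta_0},\dots,-\sqrt{\beta_{k-2}}$. The eigenvalues of $T_k$, the *Ritz values*, can be computed from these factors to high relative accuracy [6]. This is useful only if the rounding errors in CG have not already destroyed the small eigenvalues.

Van den Eshof and Sleijpen [9] used (1.2) to construct an accurate multi-shift solver. They supported it by a first-order analysis for $\tau=0$ and by experiments. They also asked whether the coupled two-term recurrences give relatively accurate small eigenvalues [9, Section 2 and footnote 1]. They noted that an ordinary matrix–vector product prevents this in general, while their experiments suggested a positive answer for almost exact products.

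Write $\kappa$ for the spectral condition number. The backward error theory of the Lanczos method allows perturbations of size at least $\varepsilon\|A\|$. It therefore gives no relative information on the smallest eigenvalue once $\varepsilon\kappa(A)\ge1$. We obtain bounds that remain meaningful when $\kappa(A)$ exceeds any fixed power of $1/\varepsilon$. Each requires that the bound itself be below an absolute constant.

* If $A=DHD$ with $D$ diagonal, the relative backward error after $k$ steps with *ordinary* products is $O(k^3n^{3/2}\varepsilon\kappa(H))$, for every $D$. This is the dependence on the matrix that Demmel and Veselić [7] identified for Jacobi's method. The three-term Lanczos method does not have this property, even for diagonal $A$.
* For arbitrary $A$ and correctly rounded products, the relative backward error is $O(k^3n\varepsilon\Gamma)$, where $\Gamma$ is the largest factor by which the computed residual norms increase. An example has error at least $4\varepsilon\Gamma/9$. Thus the suggestion in [9] is true for runs with moderate residual growth and false in general.

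The backward error refers to a larger problem, as in Greenbaum's theory [11]. Multiple copies of eigenvalues and delayed convergence remain possible, and $k$ may have to be much larger than $n$. We give a sufficient number of steps. It is polylogarithmic in $\kappa(A)/\varepsilon$ for a relatively separated eigenvalue that is represented in $b$, if the spectrum consists of a fixed number of well-conditioned groups.

Section 2 gives the recurrences and the main theorem and discusses earlier work. Section 3 puts the rounding errors into a common form, from which Section 4 constructs an exact CG process. Section 5 treats eigenvalues. Section 6 treats Ritz vectors and the multi-shift method of [9], including the rounding errors in its shifted recurrences. Section 7 contains the two examples mentioned above.

## 2 Coupled two-term recurrences

We include a symmetric positive definite preconditioner $B$; ordinary CG has $B=I$. Start with $r_0=b$, $p_0=z_0=Br_0$ and $\phi_0=r_0^Tz_0$. For $j=0,\dots,k-1$ compute

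$$
\begin{aligned}
&c_j=Ap_j, &&\alpha_j=\phi_j/(p_j^Tc_j), &&r_{j+1}=r_j-\alpha_jc_j,\\
&z_{j+1}=Br_{j+1}, &&\phi_{j+1}=r_{j+1}^Tz_{j+1},\quad \beta_j=\phi_{j+1}/\phi_j,\quad &&p_{j+1}=z_{j+1}+\beta_jp_j .
\end{aligned}\tag{2.1}
$$

The process stops if a residual is exactly zero. From now on these symbols denote computed quantities.

Every scalar operation, including the square root, has relative error at most $\varepsilon$. We exclude underflow and overflow and use the standard componentwise error bounds for inner products and matrix–vector products [13, Chapter 3]. Unmarked norms are Euclidean, $\|x\|_A^2=x^TAx$, and $\preceq$ is the semidefinite order. The constants in $O(\cdot)$ are absolute, and no higher-order terms are neglected.

Define

$$\chi(A)=\inf\{\kappa(D^{-1}AD^{-1})^{1/2}: D\text{ positive diagonal}\}.$$

Every diagonal matrix $E$ satisfies

$$\|A^{1/2}EA^{-1/2}\|=\|A^{-1/2}EA^{1/2}\|\le\chi(A)\|E\|. \tag{2.2}$$

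Indeed, if $A=DHD$, then $E$ commutes with $D$, so

$$\|Ex\|_A\le\|H\|^{1/2}\|E\|\,\|Dx\|\le\kappa(H)^{1/2}\|E\|\,\|x\|_A .$$

We consider two settings, each with an error level $\eta$.

**(I)** We have $\eta\ge n\varepsilon\max\{\chi(A),\chi(B)\}$, and the computed products satisfy

$$\|c_j-Ap_j\|_{A^{-1}}\le\eta\|p_j\|_A,\qquad \|z_j-Br_j\|_{B^{-1}}\le\eta\|r_j\|_B .$$

**(II)** We have $B=I$ and $z_j=r_j$, and the $k$ steps are completed without division by zero. The products satisfy $\|c_j-Ap_j\|\le\eta_0\|Ap_j\|$, where $\eta_0\ge n\varepsilon$. We put

$$\eta=\eta_0\Gamma,\qquad \Gamma=\max\{\|r_j\|/\|r_i\|:\ 0\le i\le j\le k,\ r_i\neq0\}.$$

**Theorem 2.1.** *There are absolute constants $c>0$ and $C\ge1$, with $cC\le1/100$, for which the following holds. Consider $k\ge1$ steps of (2.1) in which none of $r_0,\dots,r_{k-1}$ vanishes. Assume (I) or (II) with $k^3\eta\le c$, and put*

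$$\zeta=Ck^3\eta .$$

*Then $\alpha_0,\dots,\alpha_{k-1}$ are well defined and positive. Moreover, there are an integer $N$, a vector $b'$ and symmetric matrices $\tilde A,\tilde B$ with*

$$
\begin{aligned}
(1-\zeta)\,I_N\otimes A&\preceq\tilde A\preceq(1+\zeta)\,I_N\otimes A,\\
(1-\zeta)\,I_N\otimes B&\preceq\tilde B\preceq(1+\zeta)\,I_N\otimes B,
\end{aligned}\tag{2.3}
$$

*such that (2.1), applied in exact arithmetic to $\tilde A$, $\tilde B$ and $e_1\otimes b'$, produces precisely the computed numbers $\phi_0$ and $\alpha_j,\beta_j$ for $j<k$. In setting (I), $b'=b$. In setting (II), $\|b'-b\|\le\zeta\|b\|$.*

The proof occupies Sections 3 and 4. We first determine $\eta$ in setting (I) for the usual ways of forming products. We take $B=I$ in the first three cases and assume that the stated values of $\eta$ are small.

*Ordinary products.* Here $c_j=(A+E)p_j$ with $|E|\le O(n\varepsilon)|A|$ entrywise. For every scaling $A=DHD$,

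$$\|A^{-1/2}EA^{-1/2}\|\le\|H^{-1}\|\,\|D^{-1}ED^{-1}\|\le O(n^{3/2}\varepsilon)\,\kappa(H).$$

Hence $\eta=O(n^{3/2}\varepsilon\chi(A)^2)$.

The square is inherent in the data [7]. To see this, let $H$ have unit diagonal and multiply the diagonal of $A$ by $1+\varepsilon$. The determinant grows by a factor of at least $1+\varepsilon\|H^{-1}\|\ge1+\varepsilon\chi(A)^2/n$. Some eigenvalue therefore grows by at least the $n$th root of this factor.

*Correctly rounded products.* Here $c_j=(I+E)Ap_j$ with $E$ diagonal and $\|E\|\le\varepsilon$. By (2.2) we may take $\eta=n\varepsilon\chi(A)$. Setting (II) also applies, with $\eta_0=n\varepsilon$.

*Factored products.* Let $A=G^TG$, where $G$ has $n'\ge n$ rows, and compute $G^T(Gp_j)$. Then $c_j=(G+E_1)^T(G+E_2)p_j$ with $|E_i|\le O(n'\varepsilon)|G|$. We have $\|GA^{-1/2}\|=1$ and

$$\|E_iA^{-1/2}\|\le\|E_iD^{-1}\|\,\|H^{-1}\|^{1/2}\le O(n'\sqrt n\,\varepsilon)\,\kappa(H)^{1/2}.$$

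Hence $\eta=O(n'\sqrt n\,\varepsilon\chi(A))$. This concerns the recurrences (2.1). We make no claim for the CGLS variant that updates the least squares residual instead.

*Rank-revealing decompositions.* Consider a matrix $XDY^T$, where $D$ is diagonal and nonsingular of order $n$, and $X,Y$ have full column rank and at most $n'$ rows. Its squared nonzero singular values are the eigenvalues of $BA$ for $A=(YD)^T(YD)$ and $B=X^TX$. With both products in factored form,

$$\eta=O\big(n'\sqrt n\,\varepsilon\max\{\kappa(X),\kappa(Y)\}\big).$$

Thus Theorem 2.1 also covers the representation on which the accurate dense algorithms of Demmel et al. [5] are based.

We conclude this section with the relation to earlier work. Paige [16] established the absolute accuracy of the three-term Lanczos method. Greenbaum [11] interpreted perturbed Lanczos and CG recurrences as exact recurrences for a larger matrix with clustered eigenvalues. Building on Paige's augmented analysis [17], Chen [4] recently obtained a larger matrix within $\operatorname{poly}(k)\,\varepsilon\|A\|$ of $I\otimes A$. His method is to dilate the computed vectors and then make a symmetric correction, and we follow this plan. Knyazev [14] minimized the correction, and Sinha [19] treated block recurrences. All these backward errors are measured against $\|A\|$.

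For the coupled recurrences, Bai and Freund [2] used the factored form to preserve definiteness. Strakoš and Tichý [20] analysed local orthogonality, and Bake, Carson and Ma [3] proved normwise error bounds for linear systems. The norm for product errors in (I) is the one used by Gratton et al. [10]. Sinha [19, Remark 1] observed an improved precision requirement for steepest descent on diagonal matrices, which is still linear in $\kappa(A)$. The main point of Theorem 2.1 is that $\kappa(A)$ is absent from both hypothesis and conclusion.

## 3 The structure of the rounding errors

Set $\rho_j=\phi_0\beta_0\cdots\beta_{j-1}$ and $a_j=\alpha_j\rho_j$, with exact products of the computed numbers. Then $\rho_j=(1+O(k\varepsilon))\phi_j$. Let $m=k$ if $r_k\ne0$, and let $m=k-1$ otherwise.

In exact arithmetic, the vectors $q_j=p_j/\rho_j$ satisfy

$$q_j-q_{j-1}=Br_j/\rho_j,\qquad r_j-r_{j+1}=a_jAq_j.$$

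An error made in storing $q_j$ or $r_{j+1}$ can be large compared with these increments. We will modify the computed sequences so that all errors are small relative to the increments.

Call a pair $(u,u')$ *$\delta$-close* if $|\|u\|-1|\le\delta$ and $\|u-u'\|\le\delta$. Consider vectors $s_0,\dots,s_k$ and $q_{-1}=0,q_0,\dots,q_m$, with $s_k=0$ if $m=k-1$. Write

$$d_j=q_j-q_{j-1},\qquad g_j=s_j-s_{j+1}.$$

We call these vectors a *$\delta$-model* of the computation if all $a_j$ are positive and the following pairs are $\delta$-close:

$$u_j=\rho_j^{-1/2}B^{1/2}s_j,\qquad u_j'=\rho_j^{1/2}B^{-1/2}d_j\qquad(0\le j\le m), \tag{3.1}$$

$$w_j=a_j^{-1/2}A^{-1/2}g_j,\qquad w_j'=a_j^{1/2}A^{1/2}q_j\qquad(0\le j<k). \tag{3.2}$$

Put $\sigma_j^-=s_j^Tq_{j-1}$ and $\sigma_j^+=s_j^Tq_j$. Then $\sigma_0^-=0$, and

$$\sigma_j^+-\sigma_j^-=u_j^Tu_j',\qquad \sigma_j^+-\sigma_{j+1}^-=w_j^Tw_j'.$$

For $\delta\le1$ both right-hand sides are $1+O(\delta)$. Therefore

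$$\sigma_j^-=O(k\delta),\qquad \sigma_j^+=1+O(k\delta). \tag{3.3}$$

The estimate for $\sigma_j^+$ uses (3.1) only up to index $j$, and (3.2) only up to index $j-1$.

**Lemma 3.1.** *Under the assumptions of Theorem 2.1, with $c$ small enough, the computation is well defined and has a $\delta$-model with $\delta=O(k\eta)$. In setting (I), $s_0=b$. In setting (II), $\|s_0-b\|\le\delta\|b\|$. If $B=I$, then also $\|u_j-r_j/\sqrt{\phi_j}\|\le\delta$ for $j\le m$.*

*Proof.* The vector updates have the form

$$
\begin{aligned}
r_{j+1}&=(I+E_j)\big(r_j-\alpha_j(I+E_j')c_j\big),\\
p_{j+1}&=(I+F_j)\big(z_{j+1}+\beta_j(I+F_j')p_j\big),
\end{aligned}\tag{3.4}
$$

where the four error matrices are diagonal and have norm at most $\varepsilon$. A computed inner product of $x$ and $y$ equals $x^T(I+E)y$, with $E$ diagonal and $\|E\|=O(n\varepsilon)$.

*Setting (I).* We remove the accumulated storage errors by diagonal scalings. Define

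$$\Omega_j=\prod_{i<j}(I+E_i),\qquad \Xi_j=\prod_{i<j}(I+F_i)(I+F_i'),$$

and put $s_j=\Omega_j^{-1}r_j$ and $q_j=\Xi_j^{-1}p_j/\rho_j$. With $F_{-1}=0$, equation (3.4) gives exactly

$$d_j=\Xi_j^{-1}(I+F_{j-1})z_j/\rho_j,\qquad g_j=\alpha_j\Omega_j^{-1}(I+E_j')c_j. \tag{3.5}$$

Each diagonal factor here is $I+O(k\varepsilon)$. By (2.2), it differs from $I$ by $O(k\eta)$ in each of the norms defined by $A$, $A^{-1}$, $B$ and $B^{-1}$.

We proceed by induction. Suppose that the required properties hold for all indices below $j$, and that $r_j\ne0$. By (I), (2.2) and the Cauchy–Schwarz inequality,

$$\phi_j=(1+O(\eta))\|r_j\|_B^2>0.$$

Together with (3.5), this shows that $u_j$ and $u_j'$ are within $O(k\eta)$ of the unit vector $B^{1/2}r_j/\|r_j\|_B$. So the pair (3.1) is $O(k\eta)$-close at index $j$. By (3.3), $\sigma_j^+\ne0$, and hence $p_j\ne0$.

For $j<k$, the same inner product estimate shows that the computed $p_j^Tc_j$ is $(1+O(\eta))\|p_j\|_A^2>0$. Thus $\alpha_j$ is well defined and positive, and

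$$\rho_j/\alpha_j=(1+O(k\eta))\|p_j\|_A^2.$$

By (I) and (3.5), both $w_j$ and $w_j'$ are within $O(k\eta)$ of the unit vector $A^{1/2}p_j/\|p_j\|_A$. The induction hypothesis was needed only to exclude breakdown, so the constants do not grow with $j$.

*Setting (II).* Now $\phi_j=(1+O(\eta_0))\|r_j\|^2$ and $\rho_j=(1+O(k\eta_0))\|r_j\|^2$. Take $q_j=p_j/\rho_j$, and define the model residuals backwards:

$$s_k=r_k,\qquad s_j=s_{j+1}+\alpha_jAp_j.$$

The first line of (3.4) gives $\|\alpha_jc_j\|\le2(\|r_j\|+\|r_{j+1}\|)$. Consequently,

$$\|r_j-r_{j+1}-\alpha_jAp_j\|=O(\eta_0)(\|r_j\|+\|r_{j+1}\|).$$

Summing from $j$ to $k-1$ gives $\|s_j-r_j\|=O(k\eta_0\Gamma)\|r_j\|$.

The second line of (3.4) reads

$$q_j=(I+F_{j-1})\big(r_j/\rho_j+(I+F_{j-1}')q_{j-1}\big).$$

Hence $\|q_j\|\le2\sum_{i\le j}\|r_i\|^{-1}$, and so

$$\|q_j\|\,\|r_i\|\le2(k+1)\Gamma\qquad(i\ge j). \tag{3.6}$$

The same recurrence now gives $\rho_j^{1/2}\|d_j-r_j/\rho_j\|=O(k\varepsilon\Gamma)$. Thus $u_j$ and $u_j'$ are within $O(k\eta)$ of $r_j/\|r_j\|$.

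Finally, the computation of $\alpha_j$ gives

$$\big|\phi_j-\alpha_j\|p_j\|_A^2\big|=O(\eta_0)\|p_j\|\,\|\alpha_jc_j\|.$$

Divide by $\rho_j$ and use (3.6). The result is $a_j\|q_j\|_A^2=1+O(k\eta)$. Hence $a_j>0$ and $\|w_j'\|=1+O(k\eta)$. Since $g_j=a_jAq_j$, we also have $w_j=w_j'$. ∎

## 4 An exact process in a larger space

A $\delta$-model has only local orthogonality, and that only approximately. We now replace its vectors by vector-valued functions on the unit circle that satisfy global orthogonality relations exactly.

The construction uses two products of rank-one modifications of the identity. One is nearly unitary in the norm defined by $B^{-1}$, and the other in the norm defined by $A$. An algebraic identity links the products, so we never have to estimate one of these norms by the other. The factors are perturbed Blaschke–Potapov factors, and the identity is a refactorization of the kind familiar from discrete integrable systems [15].

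**Proposition 4.1.** *Suppose that the computation has a $\delta$-model, with $k^2\delta$ below a sufficiently small absolute constant. Then there are $\tilde A,\tilde B$ satisfying (2.3) with $\zeta=O(k^2\delta)$ such that the exact recurrences for $\tilde A,\tilde B$ and $e_1\otimes s_0$ produce the computed $\phi_0$ and $\alpha_j,\beta_j$ for $j<k$.*

Theorem 2.1 follows from this proposition and Lemma 3.1, with $b'=s_0$.

*Proof.* **Step 1: the two products.** For a complex variable $\omega$, write $t=\omega-1$ and

$$\mu_j=1+t\sigma_j^-,\qquad \nu_j=1+t\sigma_j^+ .$$

By (3.3),

$$\mu_j=1+O(k\delta)\quad(|\omega|\le1),\qquad \nu_j/\omega=1+O(k\delta)\quad(1\le|\omega|\le\infty). \tag{4.1}$$

In particular, these functions have no zeros in the indicated regions. Define

$$P_j=I+\frac{t}{\mu_j}d_js_j^T,\qquad Q_j=I+\frac{t}{\mu_{j+1}}q_jg_j^T .$$

Since $s_j^Td_j=\sigma_j^+-\sigma_j^-$ and $g_j^Tq_j=\sigma_j^+-\sigma_{j+1}^-$, their inverses are

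$$P_j^{-1}=I-\frac{t}{\nu_j}d_js_j^T,\qquad Q_j^{-1}=I-\frac{t}{\nu_j}q_jg_j^T. \tag{4.2}$$

Let $K_j=I+tq_{j-1}s_j^T$. From $s_j^TK_j=\mu_js_j^T$ and $K_{j+1}q_j=\mu_{j+1}q_j$ we obtain

$$P_jK_j=I+tq_js_j^T=K_{j+1}Q_j .$$

Put $S_j=P_{j-1}\cdots P_0$ and $R_j=Q_{j-1}\cdots Q_0$, with $S_0=R_0=I$. Since $K_0=I$, induction gives

$$S_j=K_jR_j,\qquad S_{j+1}=(I+tq_js_j^T)R_j . \tag{4.3}$$

**Step 2: the new vectors.** For $|\omega|=1$ define

$$\tilde r_j=R_j^{*}s_j,\qquad \tilde q_j=\frac{\omega}{\nu_j}R_j^{-1}q_j,\qquad \tilde q_{-1}=0,$$

where $*$ denotes the conjugate transpose. Put $\tilde d_j=\tilde q_j-\tilde q_{j-1}$ and $\tilde g_j=\tilde r_j-\tilde r_{j+1}$. We claim that

$$\tilde r_j=\frac{S_j^*s_j}{\overline{\mu_j}},\qquad \tilde d_j=\frac{\omega}{\nu_j}S_j^{-1}d_j,\qquad \tilde g_j=\frac{R_j^*g_j}{\overline{\mu_{j+1}}}. \tag{4.4}$$

The first formula follows from $s_j^TS_j=s_j^TK_jR_j=\mu_js_j^TR_j$.

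For the second, note that $K_jq_j=d_j+\nu_jq_{j-1}$. By (4.3),

$$\tilde q_j=\frac{\omega}{\nu_j}S_j^{-1}d_j+\omega S_j^{-1}q_{j-1}.$$

For $j\ge1$, the second identity in (4.3) gives $S_j^{-1}q_{j-1}=R_{j-1}^{-1}q_{j-1}/\nu_{j-1}$. So the last term is $\tilde q_{j-1}$, which is also true for $j=0$.

The third formula follows from

$$s_{j+1}^TQ_j=s_{j+1}^T+(1-1/\mu_{j+1})g_j^T=s_j^T-g_j^T/\mu_{j+1}.$$

**Step 3: exact biorthogonality.** Let $\langle f,h\rangle$ be the mean of $f^*h$ over the unit circle. We show that

$$\langle\tilde r_i,\tilde q_j\rangle=\begin{cases}1,&i\le j,\\0,&i>j.\end{cases} \tag{4.5}$$

For $i>j$, use $Q_jq_j=(\nu_j/\mu_{j+1})q_j$ to write

$$\tilde r_i^*\tilde q_j=\frac{\omega}{\mu_{j+1}}\,s_i^TQ_{i-1}\cdots Q_{j+1}q_j .$$

The right-hand side is analytic on the closed unit disc and vanishes at $0$. Its mean is therefore zero.

For $i\le j$,

$$\tilde r_i^*\tilde q_j=\frac{\omega}{\nu_j}\,s_i^TQ_i^{-1}\cdots Q_{j-1}^{-1}q_j .$$

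By (4.1) and (4.2), the right-hand side is analytic for $1\le|\omega|\le\infty$. Its mean is its value at infinity. There,

$$s_l^TQ_l^{-1}=s_l^T(I-q_lg_l^T/\sigma_l^+)=s_{l+1}^T.$$

The value is thus $s_j^Tq_j/\sigma_j^+=1$, which proves (4.5). Taking differences gives

$$\langle\tilde r_i,\tilde d_j\rangle=\delta_{ij}\quad(i,j\le m),\qquad \langle\tilde g_i,\tilde q_j\rangle=\delta_{ij}\quad(i,j<k), \tag{4.6}$$

where $\delta_{ij}$ is the Kronecker symbol.

**Step 4: comparison with orthonormal families.** Let $\hat u_j=u_j/\|u_j\|$ and $\Pi_j=I+t\hat u_j\hat u_j^T$. This matrix is unitary on the unit circle. The functions

$$o_j=\Pi_0^*\cdots\Pi_{j-1}^*\hat u_j$$

are orthonormal. Indeed, they have norm one pointwise, and for $i<j$,

$$o_i^*o_j=\bar\omega\,\hat u_i^T\Pi_{i+1}^*\cdots\Pi_{j-1}^*\hat u_j$$

is a polynomial in $\bar\omega$ without constant term.

Put $\hat P_j=B^{-1/2}P_jB^{1/2}=I+(t/\mu_j)u_j'u_j^T$. By (3.1), (4.1) and (4.2), both $\hat P_j^*$ and $\hat P_j^{-1}$ are within $O(k\delta)$ of $\Pi_j^*$, uniformly on the circle. By (4.4),

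$$
\begin{aligned}
\rho_j^{-1/2}B^{1/2}\tilde r_j&=\hat P_0^*\cdots\hat P_{j-1}^*\,u_j/\overline{\mu_j},\\
\rho_j^{1/2}B^{-1/2}\tilde d_j&=\hat P_0^{-1}\cdots\hat P_{j-1}^{-1}\,(\omega/\nu_j)u_j'.
\end{aligned}\tag{4.7}
$$

Each of these two families has the form $f_j=M_0\cdots M_{j-1}h_j$. Here $\|M_j-\Pi_j^*\|\le e$ and $\|h_j-\hat u_j\|\le e$ on the circle, with $e=O(k\delta)$.

Take real numbers $y_j$ with $\sum y_j^2=1$. Starting from $F_{m+1}=G_{m+1}=0$, define

$$F_j=y_jh_j+M_jF_{j+1},\qquad G_j=y_j\hat u_j+\Pi_j^*G_{j+1}.$$

In the norm of $\langle\cdot,\cdot\rangle$, we have $\|G_j\|=\|\sum_{i\ge j}y_io_i\|\le1$. Therefore

$$\|F_j-G_j\|\le2e+(1+e)\|F_{j+1}-G_{j+1}\|.$$

Since $ke$ is small, it follows that

$$\Big\|\sum_jy_j(f_j-o_j)\Big\|=\|F_0-G_0\|=O(k^2\delta). \tag{4.8}$$

Similarly, put $\hat Q_j=A^{1/2}Q_jA^{-1/2}=I+(t/\mu_{j+1})w_j'w_j^T$. Then

$$
\begin{aligned}
a_j^{-1/2}A^{-1/2}\tilde g_j&=\hat Q_0^*\cdots\hat Q_{j-1}^*\,w_j/\overline{\mu_{j+1}},\\
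a_j^{1/2}A^{1/2}\tilde q_j&=\hat Q_0^{-1}\cdots\hat Q_{j-1}^{-1}\,(\omega/\nu_j)w_j'.
\end{aligned}\tag{4.9}
$$

The same argument proves (4.8) for these two families, with the orthonormal family built from the vectors $w_j/\|w_j\|$.

**Step 5: symmetric matrices.** All coordinate functions above satisfy $f(\bar\omega)=\overline{f(\omega)}$, so their inner products are real. Together with the constant $1$, they span a real space of finite dimension $N$. Choose an orthonormal basis of this space that begins with $1$. Our vector functions then become vectors in $\mathbb R^N\otimes\mathbb R^n$. Multiplication by $A$ becomes $I_N\otimes A$, and the constant function $\tilde r_0=s_0$ becomes $e_1\otimes s_0$.

Let $X$ and $Y$ have the first and second families in (4.7) as their columns. By (4.6), $X^TY=I$. By (4.8), both matrices are within $O(k^2\delta)$ of one matrix with orthonormal columns. Thus $E=Y-X$ has norm $O(k^2\delta)$, the pseudoinverse satisfies $\|X^+\|\le2$, and $E^TX=I-X^TX$ is symmetric. The matrix

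$$Z=I+EX^++(X^+)^TE^T-(X^+)^T(E^TX)X^+$$

is therefore symmetric, with $ZX=Y$ and $\|Z-I\|=O(k^2\delta)$. Set

$$\tilde B=(I_N\otimes B^{1/2})\,Z\,(I_N\otimes B^{1/2}). \tag{4.10}$$

In the same way, construct a symmetric $Z'$ that maps the second family in (4.9) to the first. Set $\tilde A=(I_N\otimes A^{1/2})Z'(I_N\otimes A^{1/2})$. Then (2.3) holds, and

$$\tilde B\tilde r_j=\rho_j\tilde d_j,\qquad a_j\tilde A\tilde q_j=\tilde g_j .$$

With $\tilde p_j=\rho_j\tilde q_j$, these equations become

$$\tilde p_0=\tilde B\tilde r_0,\qquad \tilde p_j=\tilde B\tilde r_j+\beta_{j-1}\tilde p_{j-1},\qquad \tilde r_{j+1}=\tilde r_j-\alpha_j\tilde A\tilde p_j.$$

Finally, (4.6) gives $\tilde r_j^T\tilde B\tilde r_j=\rho_j$ and $\tilde p_j^T\tilde A\tilde p_j=\rho_j/\alpha_j$. If $m=k-1$, then $\tilde r_k=0$ and $\rho_k=0$. Hence $\alpha_j$ and $\beta_j$ are exactly the coefficients prescribed by (2.1). ∎

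## 5 Computing small eigenvalues

In this section and the next, the assumptions of Theorem 2.1 are in force. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A_B=B^{1/2}AB^{1/2}$.

With $Z$ from (4.10), the matrix $T_k$ is, up to signs, the exact Lanczos matrix for

$$
\hat A=Z^{1/2}\check AZ^{1/2},\qquad \hat b=Z^{1/2}(e_1\otimes B^{1/2}b'),
$$

where $\check A=(I_N\otimes B^{1/2})\tilde A(I_N\otimes B^{1/2})$ and $\|\hat b\|^2=\phi_0$. By (2.3) and the Courant–Fischer theorem,

$$\operatorname{spec}(\hat A)\subset\bigcup_i\big[(1-3\zeta)\lambda_i,\,(1+3\zeta)\lambda_i\big]. \tag{5.1}$$

For $y=(y_0,\dots,y_{k-1})^T$, write $\varrho(y)=\sqrt{\beta_{k-1}}\,|y_{k-1}|/\alpha_{k-1}$. If $y$ is a unit eigenvector of $T_k$, this is the residual norm of the corresponding exact Ritz pair of $\hat A$. The Rayleigh quotient and residual bounds for symmetric matrices give the following result.

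**Corollary 5.1.** *Every Ritz value lies in $[(1-3\zeta)\lambda_1,(1+3\zeta)\lambda_n]$. If $T_ky=\theta y$ and $\|y\|=1$, then for some $i$,*

$$|\theta-\lambda_i|\le\varrho(y)+3\zeta\lambda_i .$$

Thus converged Ritz values are relatively accurate. To show that the small eigenvalues are actually found, we use products of Chebyshev polynomials, a standard device for separated spectra (compare [1]). Say that a finite set of positive numbers has *type $(\ell,\Lambda)$* if it can be covered by $\ell$ intervals of the form $[x/\Lambda,x]$. The intervals may be arbitrarily far apart.

**Lemma 5.2.** *Let $J$ have type $(\ell,\Lambda)$, let $\max J/\min J\le K$, and let $0<t\le1/2$. There is a polynomial $F$ with only positive zeros such that $F(0)=1$, $|F|\le t$ on $J$, and*

$$1+\deg F\le\big(O(\sqrt\Lambda\,\log(2K/t))\big)^{\ell}.$$

*Proof.* We may assume that $2\le\Lambda\le2K$ and that the right endpoints $x_1\le\dots\le x_\ell$ of the intervals belong to $J$. Let $F_i$ be the Chebyshev polynomial of degree $k_i$ for $[x_i/\Lambda,x_i]$, normalized by $F_i(0)=1$. Its modulus is at most $2e^{-2k_i/\sqrt\Lambda}$ on that interval, at most $1$ on $[0,x_i]$, and at most $(2K^2)^{k_i}$ on $J$. Choose successively

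$$k_i=\Big\lceil\tfrac12\sqrt\Lambda\,\big(\log(2/t)+(k_1+\dots+k_{i-1})\log(2K^2)\big)\Big\rceil .$$

Then $F=\prod_i F_i$ has modulus at most $t$ on $J$. Each new factor multiplies $1+\deg F$ by at most $2+\sqrt\Lambda\log(2K/t)$. ∎

**Theorem 5.3.** *There are absolute constants $c',C'>0$ with the following property. Let the spectrum of $A_B$ have type $(\ell,\Lambda)$, and put $\kappa=\lambda_n/\lambda_1$. Let $\lambda$ be an eigenvalue with $|\lambda'-\lambda|\ge\gamma\lambda$ for all eigenvalues $\lambda'\ne\lambda$, where $0<\gamma\le1$. Let $\psi$ be the norm of the projection of $B^{1/2}b/\|b\|_B$ onto its eigenspace. Suppose that $\zeta\le c'\gamma\psi$, and that either $r_k=0$ or*

$$k\ge\Big(C'\,\frac{\Lambda}{\gamma}\,\log\frac{\kappa}{\zeta}\Big)^{\ell}.$$

*Then $T_k$ has an eigenvalue $\theta$ with $|\theta-\lambda|\le5\zeta\lambda$.*

*Proof.* Call the eigenvalues of $\hat A$ in $[(1-3\zeta)\lambda,(1+3\zeta)\lambda]$ the cluster. Any other eigenvalue $x$ of $\hat A$ lies in the interval (5.1) of some $\lambda'\ne\lambda$. With $\lambda^*=\max\{\lambda,\lambda'\}$ we have $|\lambda'-\lambda|\ge\gamma\lambda^*/2$. For small $c'$ it follows that

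$$\gamma\lambda^*/4\le|x-\lambda|\le2\lambda^*. \tag{5.2}$$

We first bound the weight of the cluster. Write

$$\lambda(\hat A+\lambda I)^{-1}=Z^{-1/2}\,\lambda(\check A+\lambda Z^{-1})^{-1}Z^{-1/2}.$$

In the semidefinite order, $\check A+\lambda Z^{-1}$ lies within factors $1\pm O(\zeta)$ of $I_N\otimes(A_B+\lambda I)$. Hence

$$\big\|\lambda(\hat A+\lambda I)^{-1}-I_N\otimes\lambda(A_B+\lambda I)^{-1}\big\|=O(\zeta).$$

Let $v$ be the normalized projection of $B^{1/2}b$ onto the eigenspace of $\lambda$. Then $e_1\otimes v$ is an approximate eigenvector of $\lambda(\hat A+\lambda I)^{-1}$ for the value $1/2$, with residual $O(\zeta)$. Outside the cluster, (5.2) gives $|\lambda/(x+\lambda)-1/2|\ge\gamma/24$. So the component of $e_1\otimes v$ outside the cluster has norm $O(\zeta/\gamma)$.

The inner product of $e_1\otimes v$ with $\hat b/\|\hat b\|$ is $\psi+O(\zeta)$. Let $\mu$ be the spectral probability measure of $\hat A$ and $\hat b$. For small $c'$, we conclude that $\mu$ gives the cluster mass at least $\psi^2/4$.

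Now put $h(x)=(x-\lambda)^2-9\zeta^2\lambda^2$. This is nonpositive on the cluster. At the other eigenvalues, (5.2) gives

$$\gamma^2(\lambda^*)^2/32\le h(x)\le4(\lambda^*)^2.$$

These values of $h$ form a set of type $(\ell,128\Lambda^2/\gamma^2)$, with ratio of extremes at most $128\kappa^2/\gamma^2$. Apply Lemma 5.2 to this set with $t=\zeta\psi/\kappa$; if the set is empty, take $F=1$. Since $F$ has only positive zeros, $F(h(x))\ge1$ on the cluster.

The Ritz values are the nodes of the $k$-point Gauss rule for $\mu$. This rule has positive weights and is exact up to degree $2k-1$, and for all degrees if $r_k=0$. Since $\gamma,\psi\ge\zeta$, our assumption makes it exact for $F(h)^2$ and $hF(h)^2$ when $C'$ is large enough. Therefore

$$\min_\theta h(\theta)\le\frac{\int hF(h)^2\,d\mu}{\int F(h)^2\,d\mu}\le\frac{4\lambda_n^2t^2}{\psi^2/4}=16\zeta^2\lambda_1^2\le16\zeta^2\lambda^2 .$$

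Thus $(\theta-\lambda)^2\le25\zeta^2\lambda^2$ for some Ritz value $\theta$. ∎

To see the range of this theorem, take $B=I$ and ordinary products, and fix $n,\chi(A),\ell,\Lambda,\gamma,\psi$. Up to constants depending on these quantities, $\log^\ell(\kappa/\varepsilon)$ steps suffice. The relative error is then at most a constant times

$$\varepsilon\log^{3\ell}(\kappa/\varepsilon),$$

provided that this number is sufficiently small. So $\log\kappa$, rather than $\kappa$, may grow like a power of $1/\varepsilon$. The step bound is exponential in $\ell$, and we do not claim that the method is efficient for spectra with many separate scales.

## 6 Ritz vectors and shifted systems

We now take $B=I$. Let $V_k$ have columns $v_j=r_j/\sqrt{\phi_j}$ for $0\le j<k$. Let $U$ and $U'$ have the corresponding columns $u_j$ and $u_j'$ from (3.1). Lemma 3.1 gives

$$\|U-U'\|+\|U-V_k\|=O(\sqrt k\,\delta)=O(\zeta). \tag{6.1}$$

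The next lemma is a perturbed Lanczos relation whose error term scales with the energy of the coefficient vector.

**Lemma 6.1.** *For every $y\in\mathbb R^k$ there are vectors $z$ and $e$ such that*

$$AU'y=UT_ky+z+A^{1/2}e,\qquad \|z\|\le(1+\delta)\varrho(y),\qquad \|e\|=O(\zeta)\,(y^TT_ky)^{1/2}.$$

*Proof.* Put $h_j=\sqrt{\rho_j}\,y_j$ and $f_j=(h_j-h_{j+1})/a_j$ for $j<k$, with $h_k=0$ and $f_{-1}=0$. By (1.2),

$$(T_ky)_j=\sqrt{\rho_j}\,(f_j-f_{j-1}),\qquad y^TT_ky=\sum_j a_jf_j^2 .$$

Summation by parts gives

$$U'y=\sum_jh_jd_j=\sum_jf_ja_jq_j,\qquad \sum_jf_jg_j=UT_ky-f_{k-1}s_k .$$

Moreover, $a_jAq_j=g_j+\sqrt{a_j}\,A^{1/2}(w_j'-w_j)$. Take

$$z=-f_{k-1}s_k,\qquad e=\sum_jf_j\sqrt{a_j}\,(w_j'-w_j).$$

The bound on $z$ follows from $|f_{k-1}|\sqrt{\rho_k}=\varrho(y)$. The bound on $e$ follows from the Cauchy–Schwarz inequality. ∎

**Corollary 6.2.** *If $T_ky=\theta y$ and $\|y\|=1$, then*

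$$\|(A+\theta I)^{-1}(A-\theta I)V_ky\|\le2\varrho(y)/\theta+O(\zeta).$$

*Proof.* Lemma 6.1 gives

$$(A-\theta I)U'y=z+A^{1/2}e+\theta(U-U')y,\qquad \|e\|=O(\zeta)\sqrt\theta.$$

Multiply by $(A+\theta I)^{-1}$, and use $\|(A+\theta I)^{-1}A^{1/2}\|\le\theta^{-1/2}$ and (6.1). Replacing $U'$ by $V_k$ costs another $O(\zeta)$, because $\|(A+\theta I)^{-1}(A-\theta I)\|\le1$. ∎

In particular, the component of $V_ky$ in the eigenspaces with $|\lambda-\theta|/(\lambda+\theta)\ge\gamma$ has norm at most $(2\varrho(y)/\theta+O(\zeta))/\gamma$. The accuracy is thus governed by relative gaps. As in Paige's theory, an angle bound requires division by $\|V_ky\|$, which can be small when several copies of an eigenvalue are present.

We turn to (1.1). The multi-shift method of [9] obtains the factors of $T_k+\tau I$ from (1.2) by the differential stationary qd transformation [8]. We write it with nonnegative scalars. Start with $t_0=\tau$, $\xi_0=\sqrt{\phi_0}$, $p_0^\tau=v_0$ and $x_0^\tau=0$, and compute

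$$
\begin{aligned}
&\pi_j=t_j+1/\alpha_j,\qquad l_j=\frac{\sqrt{\beta_j}}{\alpha_j\pi_j},\qquad t_{j+1}=l_j\sqrt{\beta_j}\,t_j+\tau,\qquad \xi_{j+1}=l_j\xi_j,\\
&x_{j+1}^\tau=x_j^\tau+\frac{\xi_j}{\pi_j}\,p_j^\tau,\qquad p_{j+1}^\tau=v_{j+1}+l_jp_j^\tau .
\end{aligned}\tag{6.2}
$$

The vector $p_k^\tau$ is not needed.

**Theorem 6.3.** *Let $B=I$ and let the assumptions of Theorem 2.1 hold. For every floating-point shift $\tau\ge0$, the quantities computed by (6.2) in floating-point arithmetic satisfy*

$$\|x_k^\tau-x^\tau\|\le\big(2\xi_k+O(\zeta)\|b\|\big)\,\|(A+\tau I)^{-1}\|. \tag{6.3}$$

*If the spectrum of $A+\tau I$ has type $(\ell,\Lambda)$, then $\xi_k\le\zeta\|b\|$ whenever $r_k=0$ or*

$$k\ge\Big(C''\sqrt\Lambda\,\log\frac{\kappa(A+\tau I)}{\zeta}\Big)^\ell,$$

*where $C''$ is an absolute constant.*

*Proof.* First evaluate (6.2) exactly, using the computed CG data. Comparison of entries shows that

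$$T_k+\tau I=(L_k^\tau)^T\operatorname{diag}(\pi_j)L_k^\tau,$$

where $L_k^\tau$ is unit upper bidiagonal with superdiagonal entries $-l_j$. The result is therefore $V_ky$, where

$$y=\sqrt{\phi_0}\,(T_k+\tau I)^{-1}e_1,\qquad y_j=\sum_{i=j}^{k-1}\frac{\xi_i}{\pi_i}\,l_j\cdots l_{i-1},\qquad \xi_k=\varrho(y). \tag{6.4}$$

Put $\vartheta=\lambda_1+\tau$. Corollary 5.1 gives $\|y\|=O(\|b\|/\vartheta)$. Hence $y^TT_ky\le\sqrt{\phi_0}\,y_0=O(\|b\|^2/\vartheta)$. By Lemma 6.1,

$$(A+\tau I)U'y-b=(s_0-b)+z+A^{1/2}e+\tau(U'-U)y .$$

Multiply by $(A+\tau I)^{-1}$ and use

$$\|(A+\tau I)^{-1}A^{1/2}\|\le\vartheta^{-1/2},\qquad \|\tau(A+\tau I)^{-1}\|\le1.$$

Together with (6.1), this yields

$$\|V_ky-x^\tau\|\le\big((1+\delta)\varrho(y)+O(\zeta)\|b\|\big)/\vartheta. \tag{6.5}$$

Next consider the rounding errors in (6.2). The scalar recurrences contain no subtractions. Apart from a relative error $O(\varepsilon)$ per step, $t_j$ is updated by the map

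$$t\mapsto\frac{\beta_jt}{1+\alpha_jt}+\tau .$$

The derivative of the logarithm of this map with respect to $\log t$ lies in $[0,1]$. So the relative error in $t_j$ is $O(k\varepsilon)$; for $\tau=0$, all $t_j$ are exactly zero. It follows that $\pi_j$ and $l_j$ have relative errors $O(k\varepsilon)$, and that $\xi_j$ has relative error $O(k^2\varepsilon)$.

Expand the two vector recurrences. Each term $(\xi_i/\pi_i)l_j\cdots l_{i-1}v_j$ appears multiplied by a diagonal matrix $I+O(k^2\varepsilon)$. Since the coefficients in (6.4) are nonnegative,

$$\|x_k^\tau-V_ky\|=O(k^2\varepsilon)\sum_jy_j=O(k^{5/2}\varepsilon)\|y\|=O(\zeta)\|b\|/\vartheta .$$

With (6.5), this proves (6.3).

If $r_k=0$, then $\xi_k=0$. In general, $\varrho(y)$ is the residual norm after $k$ exact CG steps for $(\hat A+\tau I)x=\hat b$. Since CG minimizes the energy norm of the error,

$$\varrho(y)\le\kappa(\hat A+\tau I)^{1/2}\sqrt{\phi_0}\max_{x\in\operatorname{spec}(\hat A+\tau I)}|F(x)|$$

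for every polynomial $F$ of degree at most $k$ with $F(0)=1$. By (5.1), this spectrum has type $(\ell,2\Lambda)$ and ratio of extremes at most $2\kappa(A+\tau I)$. Lemma 5.2 with $t=\zeta\,\kappa(A+\tau I)^{-1/2}/4$ completes the proof. ∎

At convergence, the error in (6.3) is $O(\zeta)\|(A+\tau I)^{-1}\|\|b\|$. This has the form of the error made in multiplying $b$ by a rounded exact inverse, which Ye [21] calls inverse-equivalent accuracy.

The bound also passes to the rational functions $f(x)=\sum_i\gamma_i/(x+\tau_i)$ with $\gamma_i>0$ and $\tau_i\ge0$, such as those used for inverse square roots. Indeed, $\sum_i\gamma_i\|(A+\tau_iI)^{-1}\|=\|f(A)\|$. Once $\xi_k\le\zeta\|b\|$ for each shift, we have

$$\Big\|\sum_i\gamma_ix_k^{\tau_i}-f(A)b\Big\|=O(\zeta)\,\|f(A)\|\,\|b\|.$$

## 7 Two examples

Both examples can be followed by hand. We use binary arithmetic with rounding to nearest, in which $x+e$ rounds to the floating-point number $x$ whenever $|e|<\varepsilon|x|/2$.

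**The coupled recurrences are needed.** Let $\lambda\le\varepsilon/16$ be a power of two, and take

$$A=\operatorname{diag}(\lambda,\lambda,1,1),\qquad b=\tfrac12(1,1,1,1)^T.$$

Apply the three-term Lanczos method in its standard form, in which the multiple of the previous vector is subtracted first.

The first diagonal coefficient rounds to $1/2$. The vector $Ab-b/2$ rounds to $\frac14(-1,-1,1,1)^T$. So the off-diagonal coefficient is $1/2$, and the second Lanczos vector is $v=\frac12(-1,-1,1,1)^T$. Next, $Av-b/2$ rounds to $v/2$. The second diagonal coefficient is therefore $1/2$, and the method terminates with Ritz values $0$ and $1$. No digit of $\lambda$ survives. Sinha [19, Theorem 3] gives another diagonal example with a singular computed tridiagonal matrix.

For CG, Theorem 5.3 applies with $\chi(A)=1$, $\ell=2$, $\Lambda=\gamma=1$ and $\psi=2^{-1/2}$. Within $O(\log^2(1/\lambda))$ steps it finds $\lambda$ with relative error $O(\varepsilon\log^6(1/\lambda))$, provided that this quantity is sufficiently small.

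**Correctly rounded products alone are not enough.** We construct a run in which every operation is exact, in the spirit of Šimonová and Tichý [18]. We then change the matrix by an amount that the rounded products do not detect.

**Proposition 7.1.** *Let $M$ be a power of two with $4\le M\le1/(4\varepsilon)$. There are a real positive definite $2\times2$ matrix $A$ and a vector $b$ for which CG with correctly rounded products gives $r_2=0$ and $\Gamma=M$, while*

$$M\le\chi(A)\le\kappa(A)^{1/2}\le\tfrac{33}{16}M$$

*and the smaller Ritz value $\theta_1$ satisfies*

$$\frac{\lambda_1-\theta_1}{\lambda_1}\ge\frac49\,\varepsilon\Gamma\ge\frac15\,\varepsilon\,\kappa(A)^{1/2}.$$

*Proof.* Let $b=(1,1)^T$ and $h=(1,-1)^T$. Define the symmetric matrix $A_0$ by

$$A_0b=b-Mh,\qquad A_0h=-Mb+2M^2h,$$

and let $A=A_0+\sigma I$ with $\sigma=\varepsilon M/4\le1/16$.

Since $\sigma<\varepsilon(M-1)/2$, the product $Ab$ rounds to $c_0=(1-M,1+M)^T$. The subsequent operations are exact and give

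$$\alpha_0=1,\qquad r_1=Mh,\qquad \beta_0=M^2,\qquad p_1=M(M+1,M-1)^T .$$

Now $Ap_1=M^3h+\sigma p_1$. This rounds to $M^3h$, because $\sigma M(M+1)<\varepsilon M^3/2$. Again the remaining operations are exact:

$$p_1^Tc_1=2M^4,\qquad \alpha_1=M^{-2},\qquad r_2=0.$$

Thus $\Gamma=M$ and

$$T_2=\begin{bmatrix}1&-M\\-M&2M^2\end{bmatrix}.$$

The eigenvalues $\theta_1<\theta_2$ of $T_2$ are those of $A_0$. They satisfy $\theta_1\theta_2=M^2$ and $2M^2<\theta_2<2M^2+1$. Hence $\lambda_1=\theta_1+\sigma\le9/16$, and the relative error is $\sigma/\lambda_1\ge4\varepsilon M/9$. Also,

$$\kappa(A)^{1/2}\le(\theta_2/\theta_1)^{1/2}=\theta_2/M\le33M/16.$$

Finally, (2.2) with $E=\operatorname{diag}(1,-1)$ gives $\chi(A)\ge\|h\|_A/\|b\|_A\ge M$. ∎

For $M=1/(4\varepsilon)$, the method reports an exactly zero residual although its smallest eigenvalue is wrong by at least one part in nine. For correctly rounded products, the linear dependence of Theorem 2.1 on $\chi(A)$ in setting (I), and on $\Gamma$ in setting (II), is therefore best possible. We do not claim that the powers of $k$ and $n$ are sharp.
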